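# Limits of the invariant errors-in-variables posterior in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leonard's invariant posterior for the slope relating two variables observed with error spreads over the interval between the two least squares estimates and has little mass elsewhere. I show that this description fails completely in the direct extension to more variables, which keeps his limiting inverted Wishart prior and his rotationally invariant prior on the coefficients. Take any correlation $0<|r|<1$ and any probability density on the real line. One can append variables, nearly uncorrelated with the original pair and with each other, so that in large samples the posterior of the slope is arbitrarily close to that density. Given two different densities, it is NP-hard to decide which one the posterior is close to, with sample size polynomial in the number of variables. The appended correlations are specially constructed, so these are worst-case results. Independently of any prior, it is NP-hard to decide whether a covariance matrix admits a linear relation with prescribed signs.

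## 1 Introduction

Two quantities suspected of a linear relationship are seldom the only ones measured. An astronomer records radii along with luminosities and velocity dispersions, and an allometric study records many dimensions of each specimen. All of them are subject to error. A method that treats two such variables symmetrically invites the question of what happens when the others are included.

For two variables with normal true values and errors, the slope is not identified (Reiersøl 1950), but it lies between the two population ordinary least squares (OLS) slopes (Frisch 1934). Leonard (2011) turned these bounds into a posterior density that is invariant to interchange and scaling of the coordinates. It is easy to compute, covers the interval between the OLS estimates, and does not concentrate as the sample grows. He closed by suggesting that an extension to higher dimensions should be straightforward, apart from the evaluation of a normalization factor, and he pointed to Klepper and Leamer (1984).

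With $p$ variables there are $p$ OLS regressions. When they agree in sign, the identified set is their convex hull (Reiersøl 1941; Kalman 1982; Klepper and Leamer 1984). Otherwise, as Klepper and Leamer showed, it is unbounded. Unboundedness does not say where a posterior puts its mass, and one might hope that variables with very weak correlations would have very little effect.

This article shows that they can have any effect whatever. They can make the posterior of the slope approximate any density (Theorem 1), and deciding which of two given densities it approximates is NP-hard (Theorem 2). Both results hold for Leonard's conditional prior on the covariance matrix, combined with any of a class of log-concave product priors on the coefficients that includes his own. A further obstacle involves no prior: checking sign restrictions on the coefficients is NP-hard (Theorem 3).

Posteriors in unidentified models are known to be sensitive to the prior (Poirier 1998; Moon and Schorfheide 2012). Here the prior rule is fixed, and the marginal prior of the standardized slope is the same in every dimension. The closest complexity result I know is that of Tunçel, Vavasis and Xu (2022), who proved that finding the largest number of relations compatible with a covariance matrix is NP-hard. The present results concern the coefficients of a single relation. Dagum and Luby (1993) proved approximate inference hard in belief networks, where the model is part of the input. Here only the data vary. Guidorzi, Diversi and Soverini (2008) and Ning et al. (2015) review the geometry of the problem.

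## 2 Formulation of the problem

The data are $n>p$ independent vectors $y_i=\xi_i+u_i$ in $\mathbb R^p$. The true values $\xi_i$ are normal and satisfy $b^{\mathsf T}\xi_i=\alpha$. The errors are centered normal, independent of the true values and across coordinates. The covariance matrix of the observations is therefore
$$\Sigma=T+D,\qquad T\succeq0,\quad Tb=0,\quad D\succeq 0\ \text{diagonal}. \tag{1}$$
The identified set $B(\Sigma)$ consists of all $b\ne0$ for which (1) is possible. I standardize the variables to unit sample variance and write $R$ for the sample correlation matrix. The quantity of interest is the standardized slope $\beta=-b_1/b_2$, the coefficient of $\xi_1$ when the relation is solved for $\xi_2$.

Leonard does not write out a posterior for $p>2$. I define it by carrying over the limiting form of his prior, which is flat on the mean and has
$$p(\Sigma\mid b)\propto|\Sigma|^{-(p+1)/2}\,\mathbf 1\{b\in B(\Sigma)\}. \tag{2}$$
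The constant of proportionality is taken to be free of $b$. This is natural because rescaling the coordinates preserves $|\Sigma|^{-(p+1)/2}d\Sigma$ and carries the region for one $b$ without zero entries onto the region for any other. Integrating out the mean and $\Sigma$ leaves the likelihood
$$J(b)=\Pr\{b\in B(\Sigma)\},\qquad \Sigma=R^{1/2}(X^{\mathsf T}X/\nu)^{-1}R^{1/2}, \tag{3}$$
where $\nu=n-1$ and $X$ is a $\nu\times p$ standard normal matrix.

Let the entries of $b$ be independent a priori with density $\rho$, and write $\gamma$ for the product measure in any dimension. The posterior is proportional to $J(b)\gamma(db)$. I denote the resulting distribution of $\beta$ by $\pi_{n,R}$.

Normal $\rho$ gives the unique rotationally invariant prior on the direction of $b$. The slope then has a Cauchy prior, and for $p=2$ the posterior is exactly Leonard's. More generally, I assume throughout that $\rho$ is even, positive and log-concave, and that its tail $\bar F(t)=\Pr(|b_1|>t)$ satisfies
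$$\bar F(2t)\ge\bar F(t)^{C}\qquad(t\ge1) \tag{4}$$
for some $C$. The normal, Laplace and logistic densities qualify.

Distances between distributions are in total variation. For matrices, $\|\cdot\|$ is the spectral norm and $|\cdot|_\infty$ the largest absolute entry. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences and depend only on $\rho$ and on quantities held fixed.

## 3 The posterior in higher dimensions

Let $R_r$ be the $2\times2$ correlation matrix with correlation $r$. Call a positive definite correlation matrix $R^*$ an *$\varepsilon$-extension of $r$* if
$$R^*_{12}=r,\qquad \|R^*-R_r\oplus I\|<\varepsilon .$$
For small $\varepsilon$, the additional variables hardly change the OLS regression of $y_2$ on the rest, or that of $y_1$ on the rest.

Their effect on the posterior comes from a simple mechanism. Start with a $d\times d$ correlation matrix $A$, with coefficient vector $w\in\mathbb R^d$, and a list of nonzero vectors $c_1,\dots,c_m\in\mathbb R^d$. For each $j$ append two variables. They have correlation $\theta$ with each other, each has correlation vector $-\theta c_j$ with the original variables, and different pairs are uncorrelated. Call the resulting matrix $A^\theta$.

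For small $\theta$, pair $j$ can have coefficients of magnitudes $|z|,|z'|$ essentially when $|z|$, $|z'|$ and $|c_j^{\mathsf T}w|$ fail to be the sides of a triangle. This condition does not involve $\theta$. For $Z,Z'$ independent with density $\rho$, put
$$f(h)=1-\Pr\{\,\big||Z|-|Z'|\big|<|h|<|Z|+|Z'|\,\},\qquad G(w)=\prod_{j=1}^m f(c_j^{\mathsf T}w). \tag{5}$$

I will start from $A=R_r$ or from
$$A_0=\begin{pmatrix}1&r&\tau\\ r&1&\tau\\ \tau&\tau&1\end{pmatrix},\qquad 0<\tau<r<1 .$$

**Proposition 1.** *Let $0<r<1$, let $A$ be $R_r$ or $A_0$, and fix the list $c_1,\dots,c_m$. Put $\theta=L^{-30}$. As $L\to\infty$, the marginal posterior of $w$ converges to the distribution proportional to*
$$G(w)\,\mathbf 1\{w\in B(A)\}\,\gamma(dw), \tag{6}$$
*uniformly over $n\ge L^{125}$ and $|R-A^\theta|_\infty\le L^{-60}$.*

Appendices 1 and 2 prove this. Each pair thus leaves a factor in the posterior that persists as its correlations vanish. Appendix 3 shows that products of these factors are rich enough to give the following.

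**Theorem 1.** *Let $0<|r|<1$, let $q$ be any probability density on $\mathbb R$, and let $\varepsilon>0$. There are an $\varepsilon$-extension $R^*$ of $r$, a number $\delta>0$ and an integer $n_0$ such that $\pi_{n,R}$ is within $\varepsilon$ of $q$ whenever $n\ge n_0$ and $|R-R^*|_\infty\le\delta$.*

Every positive definite matrix has the form (1) for some $b$. Samples from $\mathrm N(0,R^*)$ therefore come from the assumed model, and they satisfy the conclusion with probability tending to one.

The next result shows that finding out which density has been produced is intractable. Recall that it is NP-complete to decide whether a graph has an independent set of a given size (Karp 1972).

**Theorem 2.** *Fix a rational $r$ with $0<|r|<1$, probability densities $q_0,q_1$ on $\mathbb R$, and $\varepsilon>0$. From a graph $H$ and an integer $\sigma$, one can compute in polynomial time a rational $\varepsilon$-extension $R^*$ of $r$ and numbers $n_0,\delta$, with $n_0$ and $1/\delta$ polynomially bounded, that have the following property. Whenever $n\ge n_0$ and $|R-R^*|_\infty\le\delta$, the posterior $\pi_{n,R}$ is within $\varepsilon$ of $q_1$ if $H$ has an independent set of size $\sigma$, and within $\varepsilon$ of $q_0$ otherwise.*

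The proof is in Appendix 4. Take $q_0$ and $q_1$ on opposite sides of zero. It is then NP-hard to find the more probable sign of the slope, even given the promise that one sign has posterior probability at least 0.99. Likewise, no polynomial-time sampler can always come within $1/4$ of $\pi_{n,R}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. These conclusions hold however the normalization factor is expressed.

The last result, proved in Appendix 5, concerns the identified set itself.

**Theorem 3.** *From a Boolean formula in 3-conjunctive normal form, one can compute in polynomial time a rational positive definite correlation matrix $R^*$, of some order $p$, with the following property for every covariance matrix $\Sigma$ with $|\Sigma-R^*|_\infty\le p^{-17}$. If the formula is satisfiable, $B(\Sigma)$ contains a vector with all entries positive. If it is not, $B(\Sigma)$ contains no vector with all entries nonnegative.*

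Consider testing the hypothesis $b\ge0$. With unlimited computation, one can reject when a simultaneous confidence box for the entries of $\Sigma$ contains no matrix compatible with the hypothesis. This test has high power against the matrices arising from unsatisfiable formulas once $n$ is a large enough polynomial in $p$. A polynomial-time test with level $1/3$ and power $2/3$ against them, at a polynomial sample size, could be run on simulated data to show that $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 4 Examples

### 4.1 Four variables

Let $\rho$ be standard normal. The two bounds on $|h|$ in (5) are the smaller and larger of the independent variables $|Z+Z'|$ and $|Z-Z'|$. Hence
$$f(h)=1-2\,\mathrm{erf}(|h|/2)+2\,\mathrm{erf}(|h|/2)^2 .$$

Append one pair to $R_r$, and let $\phi=\arctan\beta$. In large samples, Leonard's bivariate posterior is uniform on $\arctan r\le\phi\le\arctan(1/r)$. Integrating (6) over the radius of $w$ shows that the pair multiplies this density by
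$$1-2s+\frac8\pi\,s\arctan s,\qquad s=\frac{a}{\sqrt{2+a^2}},\quad a=|c_1^{\mathsf T}(-\sin\phi,\cos\phi)| .$$
The factor is 1 at $s=0$ and about 0.59 at $s=1/2$. Two arbitrarily weakly correlated variables can thus put a sharp peak at any chosen slope between the OLS estimates.

### 4.2 Concentration at a chosen slope

Fix $\beta_0\in(r,1/r)$ and an integer $a$ with $f^a\le1/4$ on $[1,2]$. Append to $R_r$ the vectors $2^j(1,\beta_0)$ for $|j|\le K$, each repeated $aK$ times. Put $h=w_1+\beta_0w_2=w_2(\beta_0-\beta)$.

If $2^{-K}\le|h|\le2^K$, then some $2^j|h|$ lies in $[1,2]$, so $G\le4^{-K}$. The set $|h|\ge2^{-K}$ therefore has mass $O(4^{-K})$ in (6). If $|h|\le2^{-K}/K$, then $G\ge\kappa$ by (9) below, so the total mass is at least $\kappa2^{-K}/K$. Finally, the set where $|h|<2^{-K}$ and $|w_2|<K^{-2}$ has mass $O(2^{-K}K^{-2})$.

It follows that $|\beta-\beta_0|\le K^22^{-K}$ with probability $1-O(1/K)$ under (6). Since $p=O(K^2)$, the limiting posterior concentrates within $e^{-\kappa\sqrt p}$ of the chosen slope, although the model remains normal and unidentified.

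## 5 Discussion

In large samples, the prior (2) weights each slope by the prior volume of the remaining coefficients that are compatible with it. With two variables there are no remaining coefficients. With more, that volume depends on ratios of correlations, and the ratios can stay fixed while the correlations tend to zero.

When all $p$ regressions agree in sign, the identified set is a simplicial cone together with its negative. The restriction of $\gamma$ to that cone is log-concave, so efficient sampling methods apply (Lovász and Vempala 2007). The matrix $R_r\oplus I$ is a limit of matrices of this kind, because its inverse is entrywise nonnegative after a change of sign. The examples in Theorems 1 and 2 therefore lie within any prescribed distance of the favorable case.

The results have limits of their own. The appended correlations are designed, and I have proved nothing about typical data. The exponents in the sample sizes are large and not optimized. Theorems 1 and 2 do not cover priors that set coefficients to zero or bound the error variances. Theorem 3 does not say that every posterior is hard to sample, only that no method can be expected to settle all sign restrictions efficiently.

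## Appendices

### Appendix 1: The identified set

Define the quadratic form
$$Q_{\Sigma,b}(s)=-\sum_{i<j}\Sigma_{ij}b_ib_j(s_i-s_j)^2 ,$$
which is unchanged when a constant is added to all entries of $s$. The rescaling behind the next lemma is standard; compare Ning et al. (2015).

**Lemma 1.** *If $b\in B(\Sigma)$, then*
$$b_i(\Sigma b)_i\ge0\ \text{ for all } i,\qquad Q_{\Sigma,b}\ge0. \tag{7}$$
*The converse holds if $b$ has no zero entry. If $\Sigma$ has no zero entry, then for almost every vector of magnitudes, at most one pair $\pm b$ in $B(\Sigma)$ has those magnitudes.*

*Proof.* The equation $Tb=0$ says that $Db=\Sigma b$. It also gives $\operatorname{diag}(b)\,T\operatorname{diag}(b)$ zero row sums, so the quadratic form of this matrix is $Q_{\Sigma,b}$. This proves (7). For the converse, take $D_{ii}=(\Sigma b)_i/b_i$.

Suppose $b,b'\in B(\Sigma)$ differ by reversing the signs on a nonempty proper set $I$. Then $Q_{\Sigma,b}(\mathbf 1_I)=-Q_{\Sigma,b'}(\mathbf 1_I)$, so both vanish. Hence $\sum_{i\in I,\,j\notin I}\Sigma_{ij}b_ib_j=0$, which confines $b$ to a null set. ∎

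An appended pair contributes the form
$$M(t,t')=hz\,t^2+hz'\,t'^2-zz'(t-t')^2 .$$
Let $e=2\max(|h|,|z|,|z'|)-|h|-|z|-|z'|$. It is negative exactly when the three magnitudes form a nondegenerate triangle.

**Lemma 2.** *Let $\eta>0$, and suppose $\|M\|\le\Lambda$ for all choices of the signs of $z,z'$.*

*(a) If $e\le-\eta$, the least eigenvalue of $M$ is at most $-\eta^4/\Lambda$.*

*(b) If $e,|h|,|z|,|z'|\ge\eta$, then for some choice of the signs of $z,z'$ it is at least $\eta^4/\Lambda$.*

*Proof.* Put $u=(-h,z,z')$. Then $M$ is the restriction to $s_1=0$ of $-\sum_{i<j}u_iu_j(s_i-s_j)^2$, and
$$\det M=u_1u_2u_3(u_1+u_2+u_3). \tag{8}$$

In (a), every $|u_i|\ge\eta$. If the $u_i$ share a sign, then $M(1,0)\le-2\eta^2$ and $\Lambda\ge2\eta^2$, which suffices. Otherwise, replacing $u$ by $-u$ if necessary, exactly one entry is negative and the sum is at least $\eta$. Then $\det M\le-\eta^4$.

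In (b), choose signs so that the entry of $u$ largest in magnitude is opposite in sign to the other two. Then $\det M\ge\eta^4$. The form is positive at the indicator of that entry, so $M$ is positive definite. ∎

I also need some properties of $f$. On $[0,\infty)$, the function $1-f$ is a difference of two distribution functions with bounded densities. So $f$ is Lipschitz and of bounded variation. It is positive and tends to 1 at infinity, so $\inf f>0$. Log-concavity gives exponential tails and $\bar F(h)\le\bar F(h/2)^2$. For $h\ge0$,
$$1-f(h)\le-\log f(h)\le C\min(h,e^{-\kappa h}), \tag{9}$$
$$1-f(h)\ge\kappa h\quad(h\le1),\qquad 1-f(h)\ge\kappa\bar F(h)\quad(h\ge1). \tag{10}$$
For the first bound in (10), use the event $1<|Z|<2$, $|Z|<|Z'|<|Z|+h$. For the second, use $|Z|,|Z'|\in(h/2,h)$, which has probability at least $\bar F(h/2)^2\{1-\bar F(1/2)\}^2$.

### Appendix 2: The effect of appended pairs

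Theorem 2 needs a version of Proposition 1 in which the dimension grows. Let $p=d+2m$ and $\theta=L^{-30}$, and suppose $L\ge p^2$ and $\|c_j\|_1\le L$ for all $j$. Define two subsets of $[-L,L]^d$, with each inequality required for all $i,j,s$:
$$W_-:\quad w_i(Aw)_i\ge\frac1L,\qquad |c_j^{\mathsf T}w|\ge\frac1L,\qquad Q_{A,w}(s)\ge\frac1L\sum_i(s_i-s_1)^2;$$
$$W_+:\quad w_i(Aw)_i\ge-\frac1L,\qquad Q_{A,w}(s)\ge-\frac{|s|^2}L .$$
Write $\Gamma(dw)=G(w)\gamma(dw)$.

**Lemma 3.** *Consider a sequence of such constructions with $L\to\infty$, in which $d$, $A$ and the list may vary. Suppose $\gamma(W_-)\ge e^{-\sqrt L}$ and $\Gamma(W_+)/\Gamma(W_-)\to1$. Then the distance between the posterior of $w$ and the normalized restriction of $\Gamma$ to $W_-$ tends to zero, uniformly over $n\ge L^{125}$ and $|R-A^\theta|_\infty\le\theta^2$.*

*Proof.* First fix $\Sigma$ without zero entries and with $|\Sigma-A^\theta|_\infty\le2\theta^2$. Let $b=(w,z_1,z_1',\dots,z_m,z_m')\in[-L,L]^p$. Let $M_j$ and $e_j$ be as in Lemma 2 with $h=c_j^{\mathsf T}w$, so that $\|M_j\|\le L^4$. Split the argument of $Q$ as $(s,t)$, with $s\in\mathbb R^d$. Expanding the squares gives
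$$\begin{aligned}\Big|Q_{\Sigma,b}(s,t)-Q_{A,w}(s)-\theta\sum_jM_j(t_j,t_j')\Big|&\le\theta L^4(|s|^2+2|s||t|)+\theta^2L^3(|s|^2+|t|^2)\\&\le L^{-1}|s|^2+\theta L^{-10}|t|^2.\end{aligned}\tag{11}$$
The last step uses $2|s||t|\le L^{16}|s|^2+L^{-16}|t|^2$. Also, $b_i(\Sigma b)_i$ is within $L^{-2}$ of $w_i(Aw)_i$ for $i\le d$, and within $L^{-2}$ of $b_i^2$ for $i>d$.

Suppose $b\in B(\Sigma)$. Lemma 1 and (11) with $t=0$ show that $w\in W_+$. Now take $s=0$ and $t$ supported on pair $j$. Lemma 2(a) with $\eta=1/L$ shows that $e_j>-1/L$.

Conversely, suppose $w\in W_-$ and $e_j,|z_j|,|z_j'|\ge1/L$ for all $j$. By Lemma 2(b), some choice of the signs of the appended coefficients makes every $M_j\succeq L^{-8}I$. Then (11) shows that $Q_{\Sigma,b}\ge0$ when $s_1=0$, and hence everywhere. By Lemma 1, $b\in B(\Sigma)$.

The last part of Lemma 1 shows that, for almost all $w$ and appended magnitudes, at most one of the $4^m$ choices of signs is feasible. Under $\gamma$ these signs are uniform and independent of the magnitudes. For each pair, the event that $|e_j|<1/L$ or that a magnitude lies outside $[1/L,L]$ has probability at most $C/L$. Let $g_\Sigma(w)$ be $4^m$ times the conditional $\gamma$-probability, given $w$, that $b\in B(\Sigma)\cap[-L,L]^p$. Then, almost everywhere,
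$$\mathbf 1_{W_-}(w)\prod_j\{f(c_j^{\mathsf T}w)-C/L\}\ \le\ g_\Sigma(w)\ \le\ \mathbf 1_{W_+}(w)\prod_j\{f(c_j^{\mathsf T}w)+C/L\}. \tag{12}$$
Since $\inf f>0$ and $m\le\sqrt L$, both products equal $G(w)\{1+O(L^{-1/2})\}$.

Now let $\Sigma$ be random, as in (3). Almost surely it has no zero entry. With probability at least $1-2e^{-x^2/2}$, all singular values of $X$ lie within $\sqrt p+x$ of $\sqrt\nu$ (Davidson and Szarek 2001, Theorem II.13). Taking $x=\sqrt L$ and using $\|R\|\le p$ gives $\|\Sigma-R\|\le CL/\sqrt\nu\le\theta^2$, except with probability $2e^{-L/2}$.

After multiplication by $4^m$, this exceptional event and the complement of $[-L,L]^p$ contribute mass at most $4^mCpe^{-\kappa L}$ to $J\gamma$. That is negligible relative to $\Gamma(W_-)\ge e^{-C\sqrt L}$. Averaging (12) over the remaining $\Sigma$ and normalizing proves the lemma. ∎

*Proof of Proposition 1.* Call $x$ *strict* if every $x_i(Ax)_i>0$ and $Q_{A,x}$ is positive definite on $s_1=0$. Strict points form an open set. For $A=R_r$ they are the points with slope in $(r,1/r)$.

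The matrix $A_0$ is a positive semidefinite matrix of rank one plus $\operatorname{diag}(1-r,1-r,1-\tau^2/r)$. Its form $Q_{A_0,x}$ is the one in the proof of Lemma 2, with $u=(\sqrt r\,x_1,\sqrt r\,x_2,\tau x_3/\sqrt r)$. Given $\beta\notin\{0,1\}$, choose $x=(-\beta,1,x_3)$ with $u_1+u_2+u_3=0$. No entry vanishes and the rank-one part annihilates $x$, so every $x_i(A_0x)_i>0$. One $u_i$ is opposite in sign to the other two, and its magnitude equals the sum of theirs. A small change in $x_3$ makes it exceed that sum, and the form becomes positive definite. Thus
$$\text{every }\beta\notin\{0,1\}\text{ is the slope of a strict point for }A_0. \tag{13}$$

For both matrices, the functions $x_i(Ax)_i$ and the determinant of the restricted form are nonzero polynomials. So the strict set, $B(A)$ and the set defined by (7) agree up to a null set. The indicators of $W_-$ and $W_+$ both converge almost everywhere to the indicator of this set. Dominated convergence and Lemma 3 finish the proof. ∎

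### Appendix 3: Arbitrary densities

The products $G$ have only nonnegative integer exponents. The next proof first obtains all real exponents by spacing factors geometrically. It then follows the duality argument used for ridge functions by Cybenko (1989).

**Lemma 4.** *Let $\mu,\mu'$ be probability measures on $\mathbb R^d$, invariant under $x\mapsto-x$. Suppose $\mu$ has a bounded density with respect to $\gamma$, and $\mu'\ll\mu$. Then $\mu'$ is a limit of normalized measures $G\mu$ formed from finite lists of nonzero rational vectors.*

*Proof.* Let $\mathcal U$ be the set of $U\in L^\infty(\gamma)$ such that, for every real $t$, the function $e^{tU}$ is a limit of positive multiples of finite products $G$, simultaneously in all $L^k(\gamma)$ with $k<\infty$.

By Hölder's inequality $\mathcal U$ is a linear space. It is closed under bounded almost everywhere convergence. Its unit ball is therefore convex and closed in $L^2(\gamma)$, hence weakly closed there, and hence weak-\* closed in $L^\infty(\gamma)$. By the Krein–Šmulian theorem, a subspace with weak-\* closed unit ball is weak-\* closed. So $\mathcal U$ is weak-\* closed.

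Put $\psi=-\log f$. I claim that $\psi(c^{\mathsf T}x)\in\mathcal U$ for each $c\ne0$. The function $g(u)=\psi(e^u)$ is absolutely continuous with $g'\in L^1$, and $0\le g(u)\le Ce^{-|u|}$ by (9). Fix $t$ and put $a_j=\{j+(t+1)/2\}/N$. The midpoint rule gives, uniformly in $u$ as $N\to\infty$,
$$\begin{aligned}\sum_{j\ge0}\{g(u+a_j)+g(u-a_j)\}&=N\int_{u+t/(2N)}^\infty g+N\int_{-\infty}^{u-t/(2N)}g+o(1)\\&=N\int_{\mathbb R}g-t\,g(u)+o(1).\end{aligned}$$
To justify the first error term, note that the error in each cell is the integral of $g'$ against a bounded sawtooth of mean zero. The total is thus at most $C\sup_{|v|\le1/N}\|g'(\cdot+v)-g'\|_1$, which tends to zero. Consequently
$$e^{N\int g}\prod_{j\ge0}f(e^{a_j}h)f(e^{-a_j}h)\longrightarrow e^{t\psi(h)}$$
uniformly in $h\ne0$. For fixed $N$ the partial products converge boundedly, which proves the claim.

Suppose $\varphi\in L^1(\gamma)$ annihilates $\mathcal U$. Fix $c\ne0$, and let $\chi$ be the image of the signed measure $\varphi\gamma$ under $x\mapsto\log|c^{\mathsf T}x|$. The claim, applied to $e^uc$, gives $\int g(u+v)\chi(dv)=0$ for every $u$. The Fourier transform of $g$ is real analytic and not identically zero, so $\chi=0$. In particular, $\int\cos(c^{\mathsf T}x)\varphi\,d\gamma=0$ for all $c\ne0$. Hence the even part of $\varphi$ vanishes. By the Hahn–Banach theorem, $\mathcal U$ contains every bounded even function.

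Take $U$ to be $\log(d\mu'/d\mu)$ truncated to $[-K,K]$, and let $K\to\infty$. This gives the approximation with real vectors. Continuity of $f$ allows them to be replaced by rational ones. ∎

*Proof of Theorem 1.* Reversing the sign of $y_1$ reverses both $r$ and $\beta$, so assume $r>0$. Choose a rational $0<\tau<\min(r,\varepsilon/2)$, and let $\mu_*$ be $\gamma$ conditioned on $B(A_0)$. By (13), the slope has a density $q_*$ under $\mu_*$ that is positive almost everywhere. The symmetric measure $\{q(\beta)/q_*(\beta)\}\mu_*$ gives the slope density $q$.

By Lemma 4, there is a list for which the slope distribution under (6) is within $\varepsilon/2$ of $q$. Apply Proposition 1 and take $R^*=A_0^\theta$ with $L$ large. This is an $\varepsilon$-extension, since $\|A_0-R_r\oplus1\|=\sqrt2\,\tau$ and $\|A_0^\theta-A_0\oplus I\|\le L^{-28}$. ∎

### Appendix 4: Hardness of the posterior

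This appendix proves Theorem 2. Again assume $r>0$, and keep $A_0$ and $\mu_*$ from the last proof.

**Two fixed lists.** Choose a list $\mathcal C_1$, with product $G_1$, so that the slope distribution under normalized $G_1\mu_*$ is within $\varepsilon/2$ of $q_1$. This measure is equivalent to $\mu_*$. Applying Lemma 4 to it gives a list $\mathcal C_0$, with product $G_0$, so that the slope distribution under normalized $G_0G_1\mu_*$ is within $\varepsilon/2$ of $q_0$. Neither list depends on the graph. The construction will switch the factor $G_0$ on or off.

**The graph.** Assume $\sigma$ lies between 1 and the number of vertices of $H$. Form $H'$ from two disjoint copies of $H$ and an independent set $I$ of $2\sigma-1$ new vertices, each joined to all the old ones. If $H$ has an independent set of size $\sigma$, every maximum independent set of $H'$ avoids $I$. Otherwise $I$ is the only maximum independent set.

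Next use a standard amplification (Jerrum, Valiant and Vazirani 1986; Sinclair 1993). Let $\sqrt k$ be the number of vertices of $H'$. Replace each vertex by $\sqrt k$ nonadjacent copies, and join all copies of adjacent vertices. The result $H''$ has $k$ vertices. Number them so that vertex 1 is a copy of a vertex of $I$.

Give each independent set $S$ of $H''$ probability proportional to $\lambda^{|S|}$, where $\lambda\ge\kappa k^2$. Its projection $S'$ onto $H'$ has weight $\{(1+\lambda)^{\sqrt k}-1\}^{|S'|}$. There are at most $2^{\sqrt k}$ projections, so $S'$ is maximum with probability $1-o(1)$. Given $S'$, each copy of a vertex of $S'$ belongs to $S$ with probability at least $\lambda/(1+\lambda)$. Hence
$$\Pr(1\in S)=\begin{cases}o(1)&\text{if $H$ has an independent set of size $\sigma$},\\1-o(1)&\text{otherwise.}\end{cases}\tag{14}$$
Limits here and below are as $k\to\infty$, uniformly in the graph. Adding isolated vertices to $H$ and increasing $\sigma$ accordingly makes $k$ as large as needed.

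**One vertex.** Let $\omega(dv)=f(v/2)^{k^2}\rho(v)\,dv$. For $v\ge2$, (10) gives $1-f(v/2)\ge\kappa\bar F(v)^{1/2}$. Therefore
$$\omega([2,\infty))\le\int_0^1e^{-\kappa k^2\sqrt u}\,du\le Ck^{-4}.$$
If $\bar F(t)=k^{-2}$ and $v\ge4t$, then $1-f(v/2)\le2k^{-2}$. So $\omega([2,\infty))\ge\kappa\bar F(4t)$, and by (4) this is at least $2k^{-a}$ for a fixed positive integer $a$.

Put $\zeta=k^{-a-2}$. Call $v$ *low* if it lies in $[\zeta,1/k]$, *high* if it lies in $[2,k]$, and *stray* if it lies elsewhere in $[-\zeta,\infty)$. By (9), (10) and the exponential tails,
$$\omega_{\rm low}\ge\kappa k^{-2},\qquad k^{-a}\le\omega_{\rm high}\le Ck^{-4},\qquad \omega_{\rm stray}\le C\zeta+Ce^{-\kappa k}\le Ck^{-2}\omega_{\rm high}. \tag{15}$$

**The matrix.** Let $w=(x,v)\in\mathbb R^3\times\mathbb R^k$. Extend $A_0$ to a matrix $A$ by adding $k$ variables. Each has correlation $-\vartheta$ with $y_1$ and with the other new variables, where $\vartheta=\zeta k^{-3}$, and correlation zero with $y_2$ and $y_3$. Append pairs for the following linear forms $c_j^{\mathsf T}w$:

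1. $v_i/2$, repeated $k^2$ times, for each vertex $i$;
2. $k(v_i+v_j)/2$, repeated $k^2/\zeta$ times, for each edge $ij$ of $H''$;
3. $c^{\mathsf T}x$ for each $c\in\mathcal C_1$;
4. $c^{\mathsf T}x+\sqrt k\,v_1$ for each $c\in\mathcal C_0$.

Then $p=O(k^{a+6})$. Take $L=k^{3a+13}$, $\theta=L^{-30}$, $R^*=A^\theta$, $\delta=L^{-60}$ and $n_0=L^{125}$. Since $\|R^*-A_0\oplus I\|\to0$, this is an $\varepsilon$-extension for large $k$. It is rational and computable in polynomial time.

**The weight of $v$.** Let $\Omega$ be the measure on $[-\zeta,\infty)^k$ obtained by multiplying $\gamma(dv)$ by the factors of types 1 and 2. Put
$$\mathcal Z=\sum_{S\ \text{independent}}\omega_{\rm low}^{|S|}\,\omega_{\rm high}^{k-|S|}\ \ge\ k^{-ak}.$$

If two adjacent coordinates are low, their edge contributes a factor at most $e^{-\kappa k^2}$, by (10). All such configurations together have mass $o(\mathcal Z)$. By (15), the configurations whose low coordinates form an independent set have mass at most $(1+Ck^{-2})^k\mathcal Z$.

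Suppose instead that $v$ is low on an independent set $S$ and high elsewhere. Every edge form is then at least $k$, so the product of all edge factors is $1-o(1)$, by (9).

Thus $\Omega$ has total mass $\{1+o(1)\}\mathcal Z$, and configurations with a stray coordinate are negligible. Up to $o(1)$, the set of low coordinates has the distribution in (14), with $\lambda=\omega_{\rm low}/\omega_{\rm high}\ge\kappa k^2$.

**The hypotheses of Lemma 3.** Let $\mathcal X$ be the set of strict points for $A_0$ with $x_1>0$. Let $\mathcal V$ be the set of $v$ whose coordinates are all low or high. The form $Q_{A,w}$ is the sum of $Q_{A_0,x}$ and the terms $\vartheta w_iw_j(s_i-s_j)^2$ over pairs of coordinates among $x_1,v_1,\dots,v_k$.

Fix $x\in\mathcal X$ with $c^{\mathsf T}x\ne0$ for all $c\in\mathcal C_0\cup\mathcal C_1$. For large $k$, every $v\in\mathcal V$ gives $(x,v)\in W_-$, for the following reasons:

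- The extra terms of $Q_{A,w}$ are nonnegative, and $\vartheta x_1v_i\ge1/L$.
- We have $v_i(Aw)_{3+i}\ge\zeta^2/2$ and $x_i(Aw)_i=x_i(A_0x)_i+o(1)$.
- Every listed form has magnitude at least $\zeta/2$.

So $W_-$ contains $\pm(\mathcal X_k^-\times\mathcal V)$ for sets $\mathcal X_k^-\subseteq\mathcal X$ with $\gamma(\mathcal X\setminus\mathcal X_k^-)\to0$. In particular, $\gamma(W_-)\ge e^{-Ck}\ge e^{-\sqrt L}$.

Now let $w\in W_+$, with its overall sign chosen so that $x_1\ge0$. Let $V_+$ and $V_-$ be the sums of the positive and negative parts of the $v_i$. Evaluating $Q_{A,w}$ at the indicator of the negative $v_i$ gives
$$V_-(x_1+V_+)\le k/(\vartheta L)\le\zeta^2 .$$
Hence one of $\pm w$ has $x_1\ge-\zeta$ and every $v_i\ge-\zeta$.

Let $\mathcal X_k^+$ be the set of $x$-components of the points of $W_+$ with this property. A point belonging to infinitely many $\mathcal X_k^+$ has $x_1\ge0$ and satisfies (7) for $A_0$. For the quadratic form, take $s$ supported on coordinates 2 and 3. For the first diagonal condition, use $x_1(A_0x)_1\ge-1/L-\vartheta k\zeta x_1$. The other two are immediate. Therefore $\gamma(\mathcal X_k^+\setminus\mathcal X)\to0$.

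On $\mathbb R^3\times[-\zeta,\infty)^k$,
$$\Gamma(dx,dv)=G_1(x)\prod_{c\in\mathcal C_0}f(c^{\mathsf T}x+\sqrt k\,v_1)\ \gamma(dx)\,\Omega(dv). \tag{16}$$
The factor in front of $\gamma\times\Omega$ lies between a fixed positive constant and 1. The preceding estimates thus show that $\Gamma(W_-)$ and $\Gamma(W_+)$ both equal $\{2+o(1)\}\Gamma(\mathcal X\times\mathcal V)$. By Lemma 3, the posterior of $w$, up to its overall sign, is within $o(1)$ of (16) normalized on $\mathcal X\times\mathcal V$.

**Conclusion.** If $H$ has an independent set of size $\sigma$, then $v_1$ is high with probability $1-o(1)$, by (14). For high $v_1$, the product over $\mathcal C_0$ tends to 1 uniformly on compact sets of $x$. The slope distribution therefore tends to that of normalized $G_1\mu_*$.

Otherwise $v_1$ is low with probability $1-o(1)$. Then $\sqrt k\,v_1\le k^{-1/2}$, and the product tends uniformly to $G_0(x)$. The slope distribution tends to that of normalized $G_0G_1\mu_*$.

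These two limits are within $\varepsilon/2$ of $q_1$ and $q_0$, respectively. ∎

### Appendix 5: Sign restrictions

This appendix proves Theorem 3. Let the formula have $k$ variables and $m\ge2$ clauses of three literals each. Use $p=2k+3m\ge8$ coordinates, divided into blocks. One block has a coordinate for each of the $2k$ literals. Each clause has a block with a coordinate for each of its three occurrences.

Put $\eta=1/(20p)$ and $R^*=I+p^{-11}E$, where $E$ is symmetric with zero diagonal and has the following entries:

- $-p^8$ between coordinates in the same block;
- $\eta-1$ between an occurrence and its literal;
- $\eta+1$ between an occurrence and the negation of its literal;
- $\eta$ otherwise.

The matrix $R^*$ is positive definite, since $\|p^{-11}E\|\le p^{-2}$. Passing from $R^*$ to $\Sigma$ changes the entries of $E$ by at most $p^{-6}<\eta$.

Suppose $b\in B(\Sigma)$ is nonnegative. For a clause block $K$ and $i\in K$, put $g_i=\sum_{j\notin K}\Sigma_{ij}b_j$. The equation $Tb=0$ gives $g_K=-T_{KK}b_K$. If $b_K=0$, then $g_K=0$. Otherwise $b_K^{\mathsf T}g_K\le0$. In either case some $g_i\le0$. The literal $\ell$ of that occurrence satisfies
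$$b_\ell-b_{\bar\ell}\ge(\eta-p^{-6})\sum_{j\notin K}b_j. \tag{17}$$
If $b$ were supported in one clause block, (17) would fail for any other clause. So the right side is positive for every clause. Setting each variable true when its coordinate exceeds that of its negation satisfies the formula.

Conversely, take a satisfying assignment. Put $b=2$ on true literals and $b=1$ on false ones. In each clause, put $b=1$ on one true occurrence and $b=1/10$ on the other two. Then $|(\Sigma b)_i-b_i|\le4p^{-2}<1/10$, which gives the first condition in (7).

For the second, write $s=\bar s+s'$, where $\bar s$ is constant on blocks and $s'$ has mean zero on each block. Subtract a constant so that $\bar s=0$ on the literal block. Let $t_K$ be its value on clause $K$. The terms of $p^{11}Q_{\Sigma,b}(s)$ within blocks sum to at least $p^8|s'|^2/100$.

The terms between blocks make up a quadratic form of norm at most $3p$. At $\bar s$, the summands $\pm1$ in the entries of $E$ contribute at least $0.8\sum t_K^2$. The remaining contribution has magnitude at most
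$$2\eta\Big(\sum_ib_i\Big)\sum_ib_i\bar s_i^2\le0.24\sum_K t_K^2 .$$
So this form is at least $\tfrac12\sum t_K^2=|\bar s|^2/6$ at $\bar s$. Altogether,
$$p^{11}Q_{\Sigma,b}(s)\ge\frac{|\bar s|^2}6-6p\,|\bar s||s'|+\Big(\frac{p^8}{100}-3p\Big)|s'|^2\ge0$$
for $p\ge8$. By Lemma 1, $b\in B(\Sigma)$. ∎
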